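\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Lower Bounds on the Low-Distortion Embedding Dimension of Low-Rank Matrices and Unions of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T\subset\R^n$ and $0<\epsilon\le 1/2$. We study the least $m$ for which some map $T\to\R^m$, linear or not, preserves all distances up to factors $1\pm\epsilon$. The lower bounds of Iwen, Schmidt, and Tavakoli stay bounded as $\epsilon\to0$, whereas the number of rows used by Gaussian matrices grows like $\epsilon^{-2}$. We prove a lower bound with this growth for sets whose differences have many large Euclidean balls, spread over many directions, in their convex hull. It determines the embedding dimension of several standard models up to universal constants. The answer is $\min\{kk',rk'/\epsilon^2\}$ for $k\times k'$ matrices of rank at most $r\le k\le k'$. It is $\min\{d^2,d/\epsilon^2\}$ for the $d$-dimensional Veronese manifold, and $\min\{n,d/\epsilon^2\}$ for every union of at most $2^d$ subspaces of dimension $d$ that form a tight fusion frame in $\R^n$. On these sets nonlinear maps gain at most a constant factor over the better of a Gaussian matrix and the identity. We also give two manifolds with comparable Gaussian widths and covering numbers whose embedding dimensions differ by a factor of order at least $1/\epsilon$. Those quantities alone therefore cannot yield our bound.
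\end{abstract}

\section{Introduction}

Write $|\cdot|$ for the Euclidean norm. An \emph{$\epsilon$-distortion embedding} of $T\subset\R^n$ is a map $f:T\to\R^m$ with
$$(1-\epsilon)|p-q|\le |f(p)-f(q)|\le(1+\epsilon)|p-q|\qquad\text{for all }p,q\in T.$$
Let $m(T,\epsilon)$ be the least $m$ for which such a map exists, and let $m_{\rm lin}(T,\epsilon)$ be the least $m$ for which a linear one exists. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\la\cdot,\cdot\ra$ are the Frobenius norm and inner product.

Iwen, Schmidt, and Tavakoli \cite{IST} asked how much can be gained over random matrices by allowing $f$ to be nonlinear, when $T$ is a manifold or a set of sparse vectors. Their bounds all pass through the Gaussian width $w(T)=\E\sup_{p\in T}\la g,p\ra$, where $g$ is a standard Gaussian vector. The following statement places their general lower bound next to Gordon's upper bound \cite{Gordon}.

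\begin{theorem}[{\cite[Theorem 7]{IST} and \cite[Theorem 9.1.1]{Ver}}]\label{thm:known}
Let $T\subset\R^n$ have at least two points, let $0<\epsilon\le1/2$, and put $S(T)=\{(p-q)/|p-q| : p,q\in T,\ p\ne q\}$. Then
$$m_{\rm lin}(T,\epsilon)\le \min\{n,\ C\,w(S(T))^2/\epsilon^2\},$$
and the second bound is attained by a scaled Gaussian matrix with positive probability. If $T$ is bounded, then $m(T,\epsilon)\ge c\,w(T)^2/\diam(T)^2$.
\end{theorem}

For many models the two widths are comparable after scaling. Theorem~\ref{thm:known} is then sharp for fixed $\epsilon$, but leaves a gap of $\epsilon^{-2}$ in general. Our main result closes this gap for several of the standard ones.

\subsection{The Main Result and Some Examples}

Let $K(T)$ be the closed convex hull of $T-T$. Given $d$-dimensional subspaces $E_1,\dots,E_N$ of $\R^n$, with repetitions allowed, define their \emph{spread} by
$$\nu:=d\,\Big\|\frac1N\sum_{i=1}^N P_{E_i}\Big\|^{-1},$$
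where $P_E$ is the orthogonal projection onto $E$. One always has $d\le\nu\le n$. Mutually orthogonal subspaces have $\nu=Nd$. A \emph{tight fusion frame}, which is a family for which $\sum_iP_{E_i}$ is a multiple of the identity, has $\nu=n$.

\begin{theorem}[Main Result]\label{thm:main}
There are universal constants $c_0,c_1>0$ with the following property. Let $T\subset\R^n$ be bounded with at least two points, and let $0<\rho\le1$. Let $E_1,\dots,E_N$ be $d$-dimensional subspaces with spread $\nu$ such that
\begin{equation}\label{eq:balls}
\{z\in E_i : |z|\le\rho\diam(T)\}\subset K(T)\qquad\text{for every }i.
\end{equation}
If $0<\epsilon\le c_0\rho^2$, then
$$m(T,\epsilon)\ \ge\ c_1\min\Big\{\nu,\ \frac{\rho^4d}{\epsilon^2}\Big\}.$$
If $\rho=1$, the same conclusion holds for all $0<\epsilon\le1/2$.
\end{theorem}

For $\epsilon\le c_0\rho^2$ the proof uses only that $f$ changes squared distances by at most $3\epsilon\diam(T)^2$. It therefore also applies to discontinuous maps, such as quantizers. In the next four examples $\rho=1$ and $0<\epsilon\le1/2$.

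\begin{example}[Unions of Subspaces]\label{ex:union}
Let $T=E_1\cup\dots\cup E_N$, where $\dim E_i=d$. The unit vectors of $T$ form a set of diameter $2$ that satisfies \eqref{eq:balls}. The set $S(T)$ lies in the union of the unit spheres of the spaces $E_i+E_j$, so Gaussian concentration gives $w(S(T))^2\le C(d+\log N)$. Hence
$$c\min\Big\{\nu,\frac d{\epsilon^2}\Big\}\le m(T,\epsilon)\le m_{\rm lin}(T,\epsilon)\le C\min\Big\{n,\frac{d+\log N}{\epsilon^2}\Big\}.$$
In particular, \emph{every} tight fusion frame with $N\le2^d$ satisfies
$$m(T,\epsilon)\asymp m_{\rm lin}(T,\epsilon)\asymp\min\{n,d/\epsilon^2\}.$$
\end{example}

\begin{example}[Low-Rank Matrices]\label{ex:lowrank}
Let $1\le r\le k\le k'$, and let $T$ be the set of real $k\times k'$ matrices of rank at most $r$, with the Frobenius metric. Choose $N=\lfloor k/r\rfloor$ disjoint groups of $r$ rows. The matrices supported on these groups form $N$ orthogonal subspaces of dimension $d=rk'$ inside $T$, and $\nu=Nd\ge kk'/2$. Elements of $S(T)$ have rank at most $2r$, so $w(S(T))\le\sqrt{2r}\,\E\|G\|\le C\sqrt{rk'}$, where $G$ is a standard Gaussian $k\times k'$ matrix. Therefore
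$$m(T,\epsilon)\asymp m_{\rm lin}(T,\epsilon)\asymp\min\{kk',\ rk'/\epsilon^2\}.$$
Thus the Gaussian restricted isometries used in low-rank recovery \cite{CP} are optimal in all parameters, even among nonlinear maps. Since embeddings extend to closures, the same formula holds for the smooth manifold of matrices of rank exactly $r$.
\end{example}

\begin{example}[The Veronese Manifold]\label{ex:veronese}
Let $\mathcal M=\{xx^T : x\in S^d\}$. This is a closed connected $d$-manifold of diameter $\sqrt2$ in the space of $(d+1)\times(d+1)$ matrices. Its reach is $1/\sqrt2$, and its volume is $V=2^{d/2-1}\operatorname{vol}(S^d)$. Hence $(V/\omega_d)^{1/d}\asymp1$, where $\omega_d$ is the volume of the unit ball in $\R^d$. With these parameters the manifold bound \cite[Theorem 2]{IST} is of order $d$ for every $\epsilon\le1/2$.

For orthonormal $a,b$ we have $ab^T+ba^T=xx^T-yy^T$ with $x,y=(a\pm b)/\sqrt2$, and this matrix has norm $\sqrt2$. Let $a$ be one of the first $\lfloor(d+1)/2\rfloor$ coordinate vectors, and let $b$ range over the unit sphere in the remaining coordinates. This verifies \eqref{eq:balls} for $\lfloor(d+1)/2\rfloor$ orthogonal subspaces of dimension $\lceil(d+1)/2\rceil$. Example~\ref{ex:lowrank} supplies the upper bound, and so
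$$m(\mathcal M,\epsilon)\asymp m_{\rm lin}(\mathcal M,\epsilon)\asymp\min\{d^2,\ d/\epsilon^2\}.$$
\end{example}

\begin{example}[Block-Sparse Vectors]\label{ex:sparse}
Let $1\le s\le k$, and let $T\subset(\R^b)^k$ consist of the vectors with at most $s$ nonzero blocks. It is a union of $\binom ks$ subspaces of dimension $sb$ that form a tight fusion frame. By Example~\ref{ex:union},
$$c\min\Big\{kb,\frac{sb}{\epsilon^2}\Big\}\le m(T,\epsilon)\le C\min\Big\{kb,\frac{s(b+\log(ek/s))}{\epsilon^2}\Big\}.$$
The bounds agree up to constants when $b\ge\log(ek/s)$. For $b=1$ they give the correct power of $\epsilon$ in the nonlinear restricted isometry problem, which \cite[Example 9]{IST} treats for $\epsilon$ bounded below. In that case a gap of at most $C\log(ek/s)$ remains, and we do not close it.
\end{example}

\subsection{A Discussion of Theorems~\ref{thm:known} and~\ref{thm:main}}

For linear maps, bounds of order $d/\epsilon^2$ follow from trace computations in the tradition of Welch \cite{Welch}. See \cite[Theorem 6.8]{FR} for sparse vectors, and \cite{NN} for a related bound on oblivious subspace embeddings.

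For arbitrary maps, Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK} proved the optimal lower bound for the worst finite set of a given size, and Jain \cite{Jain} recently matched it in all ranges. These lower bounds use counting to show that some member of a large family of sets is hard. They do not address a prescribed set such as those above. For a prescribed set one can use Theorem~\ref{thm:known}, or apply Alon's bound \cite{Alon} to an orthonormal system in the set. On the Veronese manifold these give orders $d$ and at most $\epsilon^{-2}\log(2d)$, respectively. We know of no published bound for nonlinear maps on these sets that contains the product $d/\epsilon^2$.

The manifold and sparse-vector bounds in \cite{IST} are derived from covering numbers. The next example shows that this route cannot lead to Theorem~\ref{thm:main}.

\begin{example}[Covering Numbers Do Not Suffice]\label{ex:tori}
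Let $q$ be prime, let $\epsilon=1/q$, and let $d=q^t$ with $t\ge2$. Let $\mathcal S$ be a union of $d$ unit spheres $S^d$ in mutually orthogonal subspaces. Let $\mathcal T$ be a union of $d$ flat tori $(d^{-1/2}S^1)^d$ in mutually orthogonal subspaces. Both are closed $d$-manifolds of diameter $2$ and Gaussian width $\asymp\sqrt d$. For every $0<\delta\le1$, volume comparison shows that both have $\delta$-covering number between $(c/\delta)^d$ and $(C/\delta)^d$. Nevertheless,
$$m(\mathcal S,\epsilon)\ge cd/\epsilon^2\qquad\text{and}\qquad m_{\rm lin}(\mathcal T,\epsilon)\le 2d/\epsilon .$$
The first bound is Theorem~\ref{thm:main}, since $d\ge q^2$.

For the second we use a standard finite-field design, as in \cite{DeVore}. Index the tori by $a\in\mathbb F_q^t$ and the circles in each torus by $v\in\mathbb F_q^t$. Take $qd$ orthogonal planes indexed by $\mathbb F_q^t\times\mathbb F_q$. Send the plane of circle $v$ in torus $a$ isometrically onto the plane with index $(v,a\cdot v)$. This linear map is isometric on each torus. The images of two different tori share exactly $d/q$ planes, so inner products between them are at most $1/q$ in absolute value. Squared distances between different tori, which were $2$, now lie in $[2-2\epsilon,2+2\epsilon]$.
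\end{example}

The power of $\rho$ in Theorem~\ref{thm:main} is also optimal.

\begin{example}[The Dependence on $\rho$]
Let $0<\rho\le 1$ and $\epsilon\le c_0\rho^2$, and put $T=\{(e_i,\rho\,e_i\otimes x) : 1\le i\le d,\ x\in S^{d-1}\}$. Then \eqref{eq:balls} holds with $\nu=d^2$. Put $\gamma=\epsilon/(8\rho^2)$. By Example~\ref{ex:union}, the union of the spaces $e_i\otimes\R^d$ has a linear $\gamma$-distortion embedding $[G_1\cdots G_d]$ with at most $Cd/\gamma^2$ rows. Polarization gives $\|G_i^TG_j\|\le2\gamma$ for $i\ne j$. The isometries $O_i=G_i(G_i^TG_i)^{-1/2}$ therefore satisfy $\|O_i^TO_j\|\le8\gamma$. It follows that $(e_i,\rho\,e_i\otimes x)\mapsto(e_i,\rho\,O_ix)$ is an $\epsilon$-distortion embedding. Since the ambient dimension is $d+d^2$, we obtain $m(T,\epsilon)\asymp\min\{d^2,\rho^4d/\epsilon^2\}$.
\end{example}

\subsection{An Outline of the Proof of Theorem~\ref{thm:main}}

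Take $\rho=1$ for this outline. In Section~\ref{sec:linear} we turn an embedding into maps $F_i:\R^d\to\R^m$, one for each subspace, which preserve inner products up to $O(\epsilon)$. Each $F_i$ is within $O(\sqrt\epsilon)$ of a linear map $L_i$ in relative mean square. Simply replacing $F_i$ by $L_i$ would perturb inner products by $\sqrt\epsilon$, which is too much for the desired bound.

Section~\ref{sec:coupling} avoids this loss. We test the matrices $L_i^TL_j$ on correlated Gaussian vectors, arranged so that every error term is $O(\epsilon)$. Some of these vectors are concentrated on small subspaces, and Lemma~\ref{lem:mix} controls the nonlinearity there. Section~\ref{sec:proof} then completes the proof with a rank argument.

\section{Nearly Linear Maps from Low-Distortion Embeddings}\label{sec:linear}

Fix linear isometries $U_i:\R^d\to\R^n$ with range $E_i$, so that $U_iU_i^T=P_{E_i}$.

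\begin{definition}
Let $0<\eta\le1$. An \emph{$\eta$-system} is a family of Borel maps $F_1,\dots,F_N:\R^d\to\R^m$ such that $F_i(tx)=tF_i(x)$ for all real $t$, and
\begin{equation}\label{eq:system}
\big|\la F_i(x),F_j(y)\ra-\la U_ix,U_jy\ra\big|\le\eta|x||y|
\end{equation}
for all $i,j$ and all $x,y\in\R^d$.
\end{definition}

\begin{lemma}\label{lem:system}
Suppose that \eqref{eq:balls} holds and that $\eta=6\epsilon/\rho^2\le1$. If $T$ has an $\epsilon$-distortion embedding into $\R^m$, then there is an $\eta$-system with values in $\R^m$.
\end{lemma}

\begin{proof}
Let $f$ be the embedding and $D=\diam(T)$. Squared distances change by at most $3\epsilon D^2$ under $f$. The identity
$$2\la p-q,p'-q'\ra=|p-q'|^2+|q-p'|^2-|p-p'|^2-|q-q'|^2$$
shows that inner products of differences change by at most $6\epsilon D^2$. Let $\widetilde K\subset\R^n\times\R^m$ be the closed convex hull of the points $(p-q,f(p)-f(q))$ with $p,q\in T$. It is compact and symmetric, and it projects onto $K(T)$. By bilinearity,
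$$|\la w,w'\ra-\la z,z'\ra|\le6\epsilon D^2\qquad\text{for all }(z,w),(z',w')\in\widetilde K.$$
For $z\in K(T)$, let $\phi(z)$ be the unique shortest $w$ with $(z,w)\in\widetilde K$. The map $\phi$ is odd. It is Borel, because the minimizer of $\ell|z'-z|^2+|w|^2$ over $(z',w)\in\widetilde K$ is continuous in $z$ and tends to $(z,\phi(z))$ as $\ell\to\infty$. Now put $F_i(0)=0$ and
$$F_i(x)=\frac{|x|}{\rho D}\,\phi\Big(\rho D\,\frac{U_ix}{|x|}\Big)\qquad(x\ne0).\qedhere$$
\end{proof}

For the rest of this section and the next, fix an $\eta$-system and put $\beta=\sqrt{\eta d}$. For a random vector $X$, write $\|X\|_{L_2}=(\E|X|^2)^{1/2}$. With $g$ standard Gaussian in $\R^d$, define
$$L_i:=\E\big[F_i(g)g^T\big]\in\R^{m\times d},\qquad u_i(x):=F_i(x)-L_ix .$$
Each $u_i$ is odd and homogeneous. Expanding the square and using \eqref{eq:system} gives
$$|F_i(x+y)-F_i(x)-F_i(y)|^2\le\eta\,(|x+y|+|x|+|y|)^2.$$
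Consequently,
\begin{equation}\label{eq:quasi}
|u_i(x+y)-u_i(x)-u_i(y)|\le2\sqrt\eta\,(|x|+|y|).
\end{equation}
Maps satisfying such an inequality are called quasi-linear. Logarithmic deviations from linearity, like the one in Lemma~\ref{lem:mix}, are familiar from the work of Kalton and Peck \cite{KP}. Extracting a linear part by Gaussian projection is likewise a standard device in Banach space theory \cite{Pisier}. In the next two lemmas $i$ is fixed and $u=u_i$.

\begin{lemma}\label{lem:gauss}
$\|u(g)\|_{L_2}\le6\beta$.
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$, and let $h=(g+g')/\sqrt2$. By \eqref{eq:quasi},
$$\|\sqrt2\,u(h)-u(g)-u(g')\|_{L_2}\le4\beta.$$
The map $u$ is odd and has no Hermite component of degree one, so its Hermite expansion starts in degree three. Since $g$ and $h$ have correlation $2^{-1/2}$, conditioning on $h$ multiplies the component of degree $\ell$ by $2^{-\ell/2}$. Thus $\|\E[u(g)\mid h]\|_{L_2}\le2^{-3/2}\|u(g)\|_{L_2}$, and the same holds for $g'$. Conditioning the displayed estimate on $h$ gives $(\sqrt2-2^{-1/2})\|u(g)\|_{L_2}\le4\beta$.
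\end{proof}

We next extend this estimate to mixtures of Gaussians. Let $\Sigma$ be a random positive semidefinite $d\times d$ matrix that takes finitely many values. With $g$ independent of $\Sigma$, put
$$\Phi(\Sigma):=\|u(\Sigma^{1/2}g)\|_{L_2}.$$
This number depends only on the law of $\Sigma$, and $\Phi(t\Sigma)=\sqrt t\,\Phi(\Sigma)$ for $t>0$.

\begin{lemma}\label{lem:mix}
The following bounds hold.
\begin{enumerate}
\item If $\Sigma\preceq2I$ always, then $\Phi(\Sigma)\le13\beta$.
\item If $\E\Sigma\preceq I$, and $\Sigma\preceq\Lambda I$ always for some $\Lambda\ge1$, then $\Phi(\Sigma)\le(66+8\log_2\Lambda)\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma,\Sigma'$ be two such random matrices, possibly dependent, with $\E\tr(\Sigma+\Sigma')\le2d$. Conditionally on them, let $x,x'$ be independent centered Gaussian vectors with these covariances. Then $x+x'$ has conditional covariance $\Sigma+\Sigma'$, and $\E\la u(x),u(x')\ra=0$ because $u$ is odd. Also $\|x\|_{L_2}+\|x'\|_{L_2}\le2\sqrt d$. Hence \eqref{eq:quasi} gives
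\begin{equation}\label{eq:pyth}
\Big|\Phi(\Sigma+\Sigma')-\sqrt{\Phi(\Sigma)^2+\Phi(\Sigma')^2}\Big|\le4\beta .
\end{equation}
For part 1, take $\Sigma'=2I-\Sigma$. Lemma~\ref{lem:gauss} then yields $\Phi(\Sigma)\le6\sqrt2\,\beta+4\beta\le13\beta$.

For part 2, let $\Theta(\Lambda)$ be the supremum of $\Phi(\Sigma)$ under the stated assumptions. Since $|u(x)|\le(2+\|L_i\|)|x|$, the function $\Theta$ is bounded. Given an admissible $\Sigma$, put $\Sigma_0=\Sigma+I-\E\Sigma$. Then
$$\E\Sigma_0=I,\qquad \Sigma_0\preceq(\Lambda+1)I,\qquad \Phi(\Sigma)\le\Phi(\Sigma_0)+4\beta,$$
where the last inequality is \eqref{eq:pyth}.

Let $\Sigma_t$ be the average of $2^t$ independent copies of $\Sigma_0$. Applying \eqref{eq:pyth} to two independent copies of $\Sigma_t/2$ gives $\Phi(\Sigma_t)\le\Phi(\Sigma_{t+1})+4\beta$. Choose $t$ with $\Lambda\le2^t<2\Lambda$. Then
$$\E(\Sigma_t-I)^2=2^{-t}(\E\Sigma_0^2-I)\preceq2^{-t}\Lambda I\preceq I .$$
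Define $R=(\Sigma_t-2I)_+$ by functional calculus, so that $0\preceq\Sigma_t-R\preceq2I$ and $R\preceq\Lambda I$. The scalar inequality $4(s-2)_+\le(s-1)^2$ gives $\E[4R]\preceq I$. Thus $4R$ is admissible for the parameter $4\Lambda$. By \eqref{eq:pyth} and part 1,
$$\Phi(\Sigma_t)\le\Phi(\Sigma_t-R)+\Phi(R)+4\beta\le17\beta+\tfrac12\Theta(4\Lambda).$$
Collecting these estimates and using $t\le1+\log_2\Lambda$, we obtain
$$\Theta(\Lambda)\le(25+4\log_2\Lambda)\beta+\tfrac12\Theta(4\Lambda).$$
Since $\Theta$ is bounded, iteration gives
$$\Theta(\Lambda)\le\beta\sum_{\ell\ge0}2^{-\ell}(25+4\log_2\Lambda+8\ell)=(66+8\log_2\Lambda)\beta.\qedhere$$
\end{proof}

\section{Bounds for the Linear Parts via Gaussian Couplings}\label{sec:coupling}

We now show that, when tested against suitable matrices, the linear parts preserve inner products with error of order $\eta$ rather than $\sqrt\eta$. The test matrices are bounded only on average, and individual ones may have very large norm.

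\begin{theorem}\label{thm:test}
Let $(F_i)$ be an $\eta$-system, and suppose that $\frac1N\sum_iU_iU_i^T\preceq\eta I$. Let $H_{ij}$, $1\le i,j\le N$, be $d\times d$ matrices such that
$$H_{ji}=H_{ij}^T\quad\text{for all }i,j,\qquad \frac1N\sum_jH_{ij}H_{ij}^T\preceq I\quad\text{for all }i.$$
Then
$$\Big|\frac1{N^2}\sum_{i,j}\big\la H_{ij},\ L_i^TL_j-U_i^TU_j\big\ra\Big|\le C\eta d .$$
\end{theorem}

\begin{proof}
Choose orthogonal polar factors $O_{ij}$ of $H_{ij}$ with $O_{ji}=O_{ij}^T$. On the diagonal this is possible because $H_{ii}$ is symmetric. The matrices $H_{ij}+O_{ij}$ and $O_{ij}$ have all singular values at least $1$, and
$$(H_{ij}+O_{ij})(H_{ij}+O_{ij})^T\preceq2(I+H_{ij}H_{ij}^T).$$
The expression to be bounded is linear in $H$. It therefore suffices to treat families with $H_{ji}=H_{ij}^T$ whose singular values are all at least $1$ and which satisfy
\begin{equation}\label{eq:rows}
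\frac1N\sum_jH_{ij}H_{ij}^T\preceq4I\qquad\text{for all }i.
\end{equation}
From now on $i$ and $j$ are independent uniform indices. Note that $\E\|H_{ij}\|_F^2\le4d$. Put $\Gamma=\E\la H_{ij},U_i^TU_j\ra$. We must show that $\E\la H_{ij},L_i^TL_j\ra=\Gamma+O(\eta d)$.

\medskip\noindent\emph{The couplings.}
Given $(i,j)$, fix a singular value decomposition $H_{ij}=\sum_{l=1}^d\sigma_la_lb_l^T$. For $k\ge0$, let
$$J_k=\{l : 2^k\le\sigma_l<2^{k+1}\},\qquad H_{ij}^{(k)}=\sum_{l\in J_k}\sigma_la_lb_l^T .$$
The sets $J_k$ partition $\{1,\dots,d\}$. In the $k$th coupling we draw independent, jointly Gaussian pairs $(\xi_l,\zeta_l)$ of standard normal variables. Their correlation is $2^k/\sigma_l$ if $l\in J_k$, and $0$ otherwise. Set
$$h=\sum_l\xi_lb_l,\qquad g=\sum_l\zeta_la_l,\qquad x=H_{ij}h,\qquad y=H_{ij}^Tg,$$
and write $\E_k$ for expectation in this coupling, including the average over $(i,j)$. In every coupling, each of $g$ and $h$ is standard Gaussian and independent of $(i,j)$. In particular, $\|x\|_{L_2},\|y\|_{L_2}\le2\sqrt d$. Direct computation gives
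\begin{equation}\label{eq:moments}
\E_k[xy^T\mid i,j]=2^kH_{ij}^{(k)},\qquad \E_k[y\mid i,j,h]=2^k\sum_{l\in J_k}\xi_lb_l,
\end{equation}
and, in the same way, $\E_k[x\mid i,j,g]=2^k\sum_{l\in J_k}\zeta_la_l$.

Apply $\sum_{k\ge0}2^{-k}\E_k$ to the identity
\begin{equation}\label{eq:four}
\begin{split}
\la L_ix,L_jy\ra={}&\la F_i(x),L_jy\ra+\la L_ix,F_j(y)\ra\\
&-\la F_i(x),F_j(y)\ra+\la u_i(x),u_j(y)\ra .
\end{split}
\end{equation}
By \eqref{eq:moments}, the left side becomes $\E\la H_{ij},L_i^TL_j\ra$. We estimate the four terms on the right in turn.

\medskip\noindent\emph{The first and second terms.}
By \eqref{eq:moments}, and because the $J_k$ form a partition, the first term contributes
$$\E\la F_i(H_{ij}h),L_jh\ra=\E\la F_i(H_{ij}h),F_j(h)\ra-\E\la F_i(H_{ij}h),u_j(h)\ra .$$
By \eqref{eq:system}, the first expectation on the right differs from $\Gamma$ by at most $2\eta d$.

For the other expectation we average over $i$ before applying the Cauchy--Schwarz inequality. For any $z_1,\dots,z_N\in\R^d$, \eqref{eq:system} and the hypothesis on the $U_i$ give
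$$\Big|\frac1N\sum_iF_i(z_i)\Big|^2\le\Big|\frac1N\sum_iU_iz_i\Big|^2+\eta\Big(\frac1N\sum_i|z_i|\Big)^2\le\frac{2\eta}N\sum_i|z_i|^2 .$$
Take $z_i=H_{ij}h$ with $j$ and $h$ fixed. Since $u_j(h)$ does not depend on $i$, Lemma~\ref{lem:gauss} yields
$$|\E\la F_i(H_{ij}h),u_j(h)\ra|\le\sqrt{8\eta d}\cdot6\beta\le17\eta d .$$
So the first term contributes $\Gamma+O(\eta d)$. The second contributes $\E\la L_ig,F_j(H_{ji}g)\ra$, which is the same number with $i$ and $j$ exchanged.

\medskip\noindent\emph{The third term.}
By \eqref{eq:moments}, $\sum_k2^{-k}\E_k\la U_ix,U_jy\ra=\Gamma$. Hence \eqref{eq:system} gives
$$\Big|\sum_k2^{-k}\E_k\la F_i(x),F_j(y)\ra-\Gamma\Big|\le\sum_k2^{-k}\cdot4\eta d=8\eta d .$$

\medskip\noindent\emph{The fourth term.}
Fix $k$, and write $x=x_k+x'$ and $y=y_k+y'$, where $x_k=H^{(k)}_{ij}h$ and $y_k=(H^{(k)}_{ij})^Tg$. Given $(i,j)$, the three objects $x'$, $y'$, and $(x_k,y_k)$ are independent. Therefore $\E_k\la u_i(x),u_j(y)\ra=\E_k\la X,Y\ra$, where
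$$X=\E_k[u_i(x)\mid i,j,x_k],\qquad Y=\E_k[u_j(y)\mid i,j,y_k].$$
By oddness, $u_i(x')$ has conditional mean zero. So \eqref{eq:quasi} implies
$$\|X-u_i(x_k)\|_{L_2}\le2\sqrt\eta\,(\|x_k\|_{L_2}+\|x'\|_{L_2})\le6\beta .$$
For fixed $i$, the vector $x_k$ is a Gaussian mixture whose covariance $\Sigma=H_{ij}^{(k)}(H_{ij}^{(k)})^T$ is random through $j$. It satisfies $\Sigma\preceq4^{k+1}I$, and its mean is at most $4I$ by \eqref{eq:rows}. Lemma~\ref{lem:mix}, applied to $\Sigma/4$, gives
$$\|u_i(x_k)\|_{L_2}\le2(66+16k)\beta .$$
Thus $\|X\|_{L_2}\le C(k+1)\beta$. The same argument, with $j$ fixed and $i$ random, bounds $Y$, because $H_{ij}^T=H_{ji}$. The fourth term therefore contributes at most
$$C\sum_k2^{-k}(k+1)^2\beta^2\le C\eta d$$
in absolute value.

Altogether, the right side of \eqref{eq:four} contributes $\Gamma+\Gamma-\Gamma+O(\eta d)$, as required.
\end{proof}

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:proof}

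Take $c_0=10^{-4}/6$, and suppose that $\epsilon\le c_0\rho^2$ and that $T$ has an $\epsilon$-distortion embedding into $\R^m$. We may assume that $m\le\nu/8$, since otherwise there is nothing to prove. Lemma~\ref{lem:system} provides an $\eta_0$-system with $\eta_0=6\epsilon/\rho^2\le10^{-4}$. Form the block matrices
$$A=[L_1\ \cdots\ L_N]\in\R^{m\times Nd},\qquad U=[U_1\ \cdots\ U_N]\in\R^{n\times Nd}.$$
By \eqref{eq:system} and Lemma~\ref{lem:gauss},
$$\|L_i\|_F=\|L_ig\|_{L_2}\ge\sqrt{(1-\eta_0)d}-6\sqrt{\eta_0d}\ge0.93\sqrt d .$$
Hence $\|A\|_F\ge0.93\sqrt{Nd}$.

We build a test matrix from the row space of $A$. Let $Q$ be the orthogonal projection onto that space, and write $Q_{ij}$ for its $d\times d$ blocks. Put $\theta=200m/(Nd)$, and let $\Pi_i$ be the spectral projection of $Q_{ii}$ onto the eigenvalues that are at most $\theta$. Since $\sum_i\tr Q_{ii}\le m$, the ranks $d_i$ of $I-\Pi_i$ satisfy $\sum_id_i\le Nd/200$. Part 1 of Lemma~\ref{lem:mix}, with $\Sigma=I-\Pi_i$, gives
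$$\|L_i(I-\Pi_i)\|_F\le\|F_i((I-\Pi_i)g)\|_{L_2}+13\sqrt{\eta_0d}\le\sqrt{2d_i}+0.13\sqrt d .$$
Let $\Pi$ be block diagonal with blocks $\Pi_i$. Then $\|A(I-\Pi)\|_F\le0.23\sqrt{Nd}$.

Set $W=\Pi Q\Pi$. Because $AQ=A$,
$$\la W,A^TA\ra=\|A\Pi Q\|_F^2\ge\big(\|A\|_F-\|A(I-\Pi)\|_F\big)^2\ge Nd/4 .$$
On the other hand, $W\succeq0$, $\tr W\le m$, and $\|U^TU\|=Nd/\nu$. Hence $\la W,U^TU\ra\le Ndm/\nu\le Nd/8$, and so
\begin{equation}\label{eq:gap}
\la W,A^TA-U^TU\ra\ge Nd/8 .
\end{equation}
The blocks of the symmetric matrix $W$ satisfy
$$\sum_jW_{ij}W_{ij}^T\preceq\Pi_i\Big(\sum_jQ_{ij}Q_{ji}\Big)\Pi_i=\Pi_iQ_{ii}\Pi_i\preceq\theta I .$$
Thus $H_{ij}=\sqrt{N/\theta}\,W_{ij}$ meets the conditions of Theorem~\ref{thm:test}.

Put $\eta=\max\{\eta_0,d/\nu\}\le1$. Our maps also form an $\eta$-system, and $\frac1N\sum_iU_iU_i^T\preceq\eta I$. Theorem~\ref{thm:test} and \eqref{eq:gap} now give
$$\frac d8\sqrt{\frac d{200m}}=\frac1{N^2}\sqrt{\frac N\theta}\cdot\frac{Nd}8\le C\eta d .$$
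Since $\nu\ge d$, it follows that
$$m\ge\frac{cd}{\eta^2}=c\min\Big\{\frac{\rho^4d}{36\epsilon^2},\ \frac{\nu^2}d\Big\}\ge\frac c{36}\min\Big\{\frac{\rho^4d}{\epsilon^2},\ \nu\Big\}.$$

It remains to treat $\rho=1$ and $c_0<\epsilon\le1/2$. By \eqref{eq:balls},
$$2w(T)=w(K(T))\ge c\sqrt d\,\diam(T).$$
Theorem~\ref{thm:known} therefore gives $m(T,\epsilon)\ge cd\ge cc_0^2d/\epsilon^2$. This completes the proof. \qed

\end{document}
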